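# On the Kernelization of the Workflow Satisfiability Problem with Attribute-Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A workflow is satisfiable if its steps can be given to authorized users without violating any constraint. The number $k$ of steps is usually small, so one would like to discard, in polynomial time, all but $k^{O(1)}$ users. Crampton, Gutin and Yeo showed that this is possible for some constraints and unlikely for others. Gutin, Kratsch and Wahlström found the boundary for regular constraints, and left the user-independent case open without a conjecture.

In this paper, we find the boundary in a much larger class. Users carry a bounded number of attributes, and a constraint may be any Boolean combination of equalities between attributes. For every finite language of such constraints that includes separation of duty, we prove a dichotomy. Either a marking algorithm reduces the number of users to $k^{O(1)}$, or the language has one of three obstructions and there is no polynomial compression unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. For hierarchies with a fixed number of levels, the criterion is a finite test on each relation. Every finite user-independent language, with or without separation of duty, has either a kernel with at most $k$ users or, under the same assumption, no polynomial kernel.

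## 1. Introduction

A bank that automates its lending process must decide who will perform each step of each application. Only some employees are authorized for a given step, and rules against fraud restrict which employees may act together. The most common rule is *separation of duty*, written $\ne$, which requires different users for two steps. Other rules are more elaborate:

- (a) The assessor and the approver work in different departments and at different sites.
- (b) The payment is released by the assessor or by the approver.
- (c) The two signatories belong to the same department.
- (d) If a clerk and an auditor are supervised by the same unit, a member of that unit reviews their work.

The Workflow Satisfiability Problem (WSP) asks whether the authorizations and rules can all be respected. It is NP-hard, and Wang and Li [2010] proposed taking the number $k$ of steps as a parameter.

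Crampton, Gutin and Yeo [2013] began the study of preprocessing for WSP. They reduced instances with the constraints $=$ and $\ne$ to at most $k$ users. They also showed that rules like (b) and (c) prevent any polynomial bound, under the standard assumption $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. This raises the question of exactly which rules allow a large organization to be replaced by a small one.

Gutin, Kratsch and Wahlström [2016] answered it for *regular* constraints. These form a subclass of the *user-independent* constraints, which depend only on which steps share a user. They remarked that they could offer no conjecture for user-independent constraints in general. Rules (a), (c) and (d) lie outside even that class.

We make four contributions. All lower bounds assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.

1. We classify every finite language of *attribute-equality* constraints that contains $\ne$ (Theorem 3.4). Such languages can express all four rules above. Whenever any polynomial compression exists, it is enough to delete users. Otherwise the language has one of three obstructions, exemplified by (b), (c) and (d). The third, which we call *escalation*, appears to be new.
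2. For hierarchical organizations with a fixed number of levels, we turn the criterion into a closure property of the individual relations (Theorem 4.2).
3. We classify all finite user-independent languages, whether or not they contain $\ne$. In the positive case, $k$ users suffice (Theorem 5.1).
4. For finite languages over a linear seniority order that contain $\ne$, we show that any relation that depends on the order rules out a polynomial kernel (Theorem 5.2).

Section 2 defines the model. Section 3 states the dichotomy and gives the kernel. Sections 4 and 5 treat the special families, and Section 6 discusses related and future work. The lower bounds are proved in the appendix.

## 2. The Workflow Satisfiability Problem

Fix a countably infinite set $\Lambda$ of *labels* and a finite set of *kinds*. Kind $r$ has $d_r\ge0$ attributes, and $d=\max_r d_r\ge1$. A *user* consists of a kind $r$ and a sequence of $d_r$ distinct labels. We write $\mathbb U$ for the set of all possible users and $\mathrm{lab}(u)$ for the set of labels of $u$.

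Labels stand for departments, sites, names and so on. Kinds record information with boundedly many values, such as a job grade. A pattern of repeated labels can also be recorded in the kind, so distinctness is no restriction.

A *plan* on a finite set $Y$ of steps is a map $\pi:Y\to\mathbb U$, and a *relation* on $Y$ is a set of plans. A *renaming* is a permutation of $\Lambda$. We write $\pi[a\mapsto b]$ for the result of replacing label $a$ by $b$, and $[t]$ for $\{1,\dots,t\}$.

### 2.1 Constraint Types

**Definition 2.1.** An *attribute-equality relation* is a relation closed under renaming.

Equivalently, it is a Boolean combination of statements "$y$ has kind $r$" and "attribute $i$ of $y$ equals attribute $j$ of $z$". There are finitely many such relations of each arity.

Until Section 5, a *language* $\Gamma$ is a finite set of attribute-equality relations that includes the relation $\ne$ on users. A *constraint* applies a relation of $\Gamma$ to a sequence of steps, possibly with repetitions.

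> **WSP($\Gamma$)**
>
> *Input:* A set $S$ of $k$ steps, a finite set $U\subseteq\mathbb U$, an authorization list $A(s)\subseteq U$ for each step $s$, and a set $C$ of constraints.
>
> *Question:* Is there a *valid* plan, that is, one that satisfies $C$ and has $\pi(s)\in A(s)$ for all $s$?

The set $U$ and the lists are arbitrary. Constants and exponents below may depend on $\Gamma$.

### 2.2 Derived Relations

Take all plans into $\mathbb U$ that satisfy some finite set of constraints, ignoring authorization, and restrict them to a subset of the steps. We call the result a *derived relation*. Derived relations are closed under renaming. Conjunctions and restrictions $R|_X$ of derived relations are again derived.

## 3. WSP and Kernelization

We first recall the notions from preprocessing that we need. We then define tame languages, state the dichotomy, and prove its positive half.

### 3.1 Kernels and Compressions

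A *polynomial compression* maps an instance, in polynomial time, to a string of length $k^{O(1)}$ that belongs to some fixed set exactly when the instance is satisfiable. It is a *polynomial kernel* if the output is an equivalent instance of WSP($\Gamma$). Since $\Gamma$ is finite, there are only $k^{O(1)}$ distinct constraints. Reducing the number of users to $k^{O(1)}$ and renaming their labels therefore gives a polynomial kernel.

We also need the classification of constraint problems with lists over a fixed finite set $D$. Let $\Delta$ be a set of relations on $D$ that includes all unary relations. A *polymorphism* of $\Delta$ is an operation on $D$ that preserves each relation when applied coordinatewise. Call $\Delta$ *tractable* if, for every two-element subset of $D$, some polymorphism restricts to a semilattice, majority or minority operation on that subset.

**Theorem 3.1 (Bulatov [2011]).** *If $\Delta$ is tractable, constraint satisfaction over any finite subset of $\Delta$ is solvable in polynomial time.*

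### 3.2 Tame Languages

Constraints can force several steps to be staffed together, as binding of duty does. Let $R$ be a derived relation on $Y$, and let $u$ be a user that some plan of $R$ assigns to $x$. Put
$$T_R(x,u)=\{y\in Y:\ \mathrm{lab}(\sigma(y))=\mathrm{lab}(u)\text{ for all }\sigma\in R\text{ with }\sigma(x)=u\}.$$
If $u$ has no labels, put $T_R(x,u)=\{x\}$ instead. The *teams* of $\pi\in R$ are the sets $T_R(x,\pi(x))$. By renaming, they depend only on the kinds of the users in $\pi$.

Given a partition of the steps in which a label $a$ occurs, we *split* $a$ by giving each part its own new label in place of $a$. Up to renaming, any one part may keep $a$.

Suppose the teams of $\pi$ partition $Y$, and let $\lambda:\Lambda\to\{1,2,\dots\}$ assign a *rank* to each label. A *cut* $c$ assigns an integer $c_T\ge0$ to each team $T$. We obtain $\pi^c$ by replacing, in each team $T$, every label of rank greater than $c_T$ by a new label private to $T$. The cut is *clean* if no team $T$ has a label of rank $c_T+1$.

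**Definition 3.2.** A language is *tame* if the following hold for all derived relations $R$.

- **(T1) Splitting.** The teams of each $\pi\in R$ are pairwise equal or disjoint. Splitting any label along the teams gives a plan in $R$.
- **(T2) Exchange.** Let $\pi,\sigma\in R$ with $\pi(x)=\sigma(x)$, and let $T$ be the team of $x$. If some label of $\pi(x)$ occurs in $\pi$ only within $T$, then the plan equal to $\sigma$ on $T$ and to $\pi$ elsewhere is in $R$.
- **(T3) Easy teams.** For each user $u$ with at least one label, the following set $\Delta_u$ is tractable. Its domain is the finite set $\mathbb U_u=\{v:\mathrm{lab}(v)=\mathrm{lab}(u)\}$. It contains all unary relations, and the relation $\{\sigma|_{Y\setminus\{x\}}:\sigma\in R,\ \sigma(x)=u\}$ for every derived $R$ on $Y$ with $T_R(x,u)=Y$.
- **(T4) Bounded depth.** There is an integer $h$, independent of $R$, such that for every $\pi\in R$ and every $\lambda$ some clean cut $c$ with all values below $h$ has $\pi^c\in R$.

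**Example 3.3.** Let $\Gamma$ consist of $=$, $\ne$ and relations "differ in attribute $i$", as in rule (a). Teams are the classes of steps joined by equalities, and every cut preserves the constraints. The language is tame, with $h=d+1$.

Rule (b) violates (T1). So does rule (c) when a user has a department and a name. If instead the department is the only attribute and there are at least three kinds, rule (c) violates (T3), since $\Delta_u$ contains $\ne$ on at least three users.

For rule (d), take two kinds, each with attributes (own unit, supervising unit). Consider $\ne$ together with the relation

> if $x$ is a clerk, $y$ is an auditor and $x_2=y_2$, then $z_1=x_2$.

Both relations survive giving every step its own copy of a label. So teams are singletons and (T1)–(T3) hold.

Now impose the rule on $(x_j,y_j,x_{j+1})$ and $(x_j,y_j,y_{j+1})$ for $1\le j<h$. Give $x_j$ the clerk and $y_j$ the auditor with labels $(a_j,a_{j+1})$, where $\lambda(a_j)=j$. A clean cut keeps $a_1$. If it keeps $a_j$ in $x_j$ and $y_j$, it also keeps $a_{j+1}$ there, and the rule forces $x_{j+1}$ and $y_{j+1}$ to keep $a_{j+1}$. Thus (T4) fails.

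### 3.3 Reducing the Number of Users

We now state the main result.

**Theorem 3.4.** *Let $\Gamma$ be a finite set of attribute-equality relations containing $\ne$.*

1. *If $\Gamma$ is tame, we can compute in polynomial time a set $U'\subseteq U$ of $k^{O(1)}$ users such that, if a valid plan exists, one exists that uses only $U'$. Hence WSP($\Gamma$) has a polynomial kernel.*
2. *If $\Gamma$ is not tame, WSP($\Gamma$) has no polynomial compression unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof of part 1.* The algorithm finds the teams, determines which users can lead them, and marks labels for $h$ rounds. Let $R$ be the derived relation of all plans $S\to\mathbb U$ that satisfy $C$.

*Finding the teams.* Let $q\ge3$ exceed every arity in $\Gamma$. For each nonempty $Y\subseteq S$ with $|Y|\le q$, let $P_Y$ be the relation defined by the constraints inside $Y$. For $X\subset Y$, repeatedly remove from $P_X$ the plans with no extension in $P_Y$, and from $P_Y$ the plans whose restriction is not in $P_X$.

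Each $P_Y$ remains derived and can shrink only a bounded number of times, so this takes polynomial time. At the end $P_Y|_X=P_X$, and $\pi\in R$ if and only if $\pi|_Y\in P_Y$ for all $Y$.

For $u$ allowed by $P_{\{s\}}$, let $T(s,u)$ be the set of steps $y$ with $y\in T_{P_{\{s,y\}}}(s,u)$. Then
$$T_{P_Y}(s,u)=T(s,u)\cap Y\qquad\text{whenever }s\in Y.\tag{1}$$
We claim that $T(s,\pi(s))=T_R(s,\pi(s))$ for every $\pi\in R$. We may assume that $\pi(s)$ has a label $a$. The inclusion $\subseteq$ holds because $R|_Y\subseteq P_Y$.

For the converse, (1) and (T1) for sets of size at most three show that the sets $T(y,\pi(y))$ partition $S$. Split $a$ along them, letting the part of $s$ keep $a$. By (1) and (T1), the result restricts to a plan of every $P_Y$, so it lies in $R$. It agrees with $\pi$ at $s$ and has $a$ only within $T(s,\pi(s))$. This proves the claim.

*Finding the leaders.* Let $u\in A(s)$ have a label and be allowed by $P_{\{s\}}$. A *completion* of $(s,u)$ is a plan $\tau$ on $T(s,u)$ that respects the lists, has $\tau(s)=u$, and has $\tau|_Y\in P_Y$ whenever $s\in Y\subseteq T(s,u)$ and $|Y|\le q$. All its users lie in $\mathbb U_u$.

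Finding a completion is a constraint problem over the relations of $\Delta_u$ of arity below $q$. Up to renaming there are finitely many $u$. So (T3) and Theorem 3.1 let us compute, in polynomial time, the set $A^*(s)$ of users $u$ for which a completion exists.

*Marking.* A *template* is a kind together with labels for some, but not all, of its attributes. The *free labels* of a user matching the template are those in the other attributes.

Put $Z_0=\emptyset$. Given $Z_j$, consider each step $s$ and each template with labels from $Z_j$. Greedily collect matching users of $A^*(s)$ whose sets of free labels are pairwise disjoint. Stop when there are $2dk+1$ users or none can be added. Let $Z_{j+1}$ consist of $Z_j$ and all labels of the collected users. Output
$$U'=\{u\in U:\mathrm{lab}(u)\subseteq Z_h\}.$$
Since $|Z_{j+1}|=O(k^2(|Z_j|+1)^d)$ and $h$ is constant, $|U'|=k^{O(1)}$.

*Correctness.* Let $\pi$ be valid. Let $\lambda(a)$ be the least $j$ with $a\in Z_j$, or $h+1$ if $a\notin Z_h$. By (T4), some clean cut $c$ with values below $h$ has $\pi^c\in R$. A team that loses no label already uses only users of $U'$.

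Consider in turn each team $T$ that loses a label, and choose $s_T\in T$. The labels that $T$ keeps define a template over $Z_{c_T}$, matched by $\pi(s_T)$. Also $\pi(s_T)\in A^*(s_T)$, since $\pi|_T$ is a completion.

Because $c$ is clean, no free label of $\pi(s_T)$ is in $Z_{c_T+1}$. Hence $\pi(s_T)$ could have been added to the greedy collection, which must therefore have $2dk+1$ members. Choose a member $u_T$ whose free labels avoid the labels of $\pi$ and those chosen for earlier teams. There are at most $2dk$ labels to avoid, so this is possible.

Rename the private labels of $\pi^c$ so that each $s_T$ receives $u_T$. The result $\rho$ is in $R$. Now replace $\rho|_T$ by a completion $\tau$ of $(s_T,u_T)$, one team at a time. No step changes its set of labels, so the free labels of $u_T$ remain private to $T$.

We check that each replacement preserves a constraint on a set $X$ of steps. Put $Y=X\cup\{s_T\}$. The plan $\tau|_{Y\cap T}$ lies in $P_{Y\cap T}$, so it extends to some $\sigma\in P_Y$. By (1) and (T2), the plan equal to $\sigma$ on $Y\cap T$ and to $\rho$ on $Y\setminus T$ is in $P_Y$, as required.

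The final plan satisfies $C$, respects the lists, and has all its labels in $Z_h$. ∎

### 3.4 Three Obstructions

A *gadget* is an instance with some distinguished steps. It *expresses* the set of restrictions of its valid plans to those steps. We use three elementary constructions.

First, a fixed derived relation can be imposed on steps with finite lists using $O(1)$ further steps. We authorize these for all users built from the labels in those lists and a sufficient constant number of extra labels.

Second, we reserve three users that appear in none of the lists we otherwise specify, and call two of them $\mathbf0$ and $\mathbf1$. A *bit* is a step with list $\{\mathbf0,\mathbf1\}$. The usual 3-coloring gadgets express each Boolean gate with $O(1)$ steps.

Third, a bit $g$ can *exclude* a user $w$ from a step $x$. Add a step $y$ with list $\{\mathbf1,w\}$ and constraints $y\ne g$ and $y\ne x$. This forbids $x=w$ exactly when $g=\mathbf1$.

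For $a\in\mathrm{lab}(u)$, we say that $y$ is *tied to* $(x,u,a)$ in $R$ if $a\in\mathrm{lab}(\sigma(y))$ for every $\sigma\in R$ with $\sigma(x)=u$. Let $D$ be a finite set of users that all have label $a$. A *local relation* for $(u,a,D)$ has the form
$$\{\sigma|_X:\sigma\in R,\ \sigma(x)=u\}\cap D^X,$$
where $R$ is derived and every step of $X$ is tied to $(x,u,a)$.

**Definition 3.5.** A language has

- a *switch* if for every $t$ there are distinct users $u_1,\dots,u_t$ such that, for each $J\subseteq[t]$, a gadget with $O(1)$ steps, constructible in time $t^{O(1)}$, expresses "$x=u_j$ for some $j$, and $j\in J$ if $g=\mathbf1$";
- *hard departments* if, for some $(u,a,D)$, local relations and lists express the ternary relation of a NAND gate on two users of $D$;
- *unbounded escalation* if it satisfies (T1) but not (T4).

Part 2 of Theorem 3.4 follows from the next two results, which are proved in the appendix.

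**Theorem 3.6.** *A language that is not tame has a switch, hard departments or unbounded escalation.*

**Theorem 3.7.** *If a language $\Gamma$ has any of these obstructions, WSP($\Gamma$) has no polynomial compression unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

## 4. Organizational Hierarchies

Tameness refers to all derived relations. For hierarchies, we now show that it can be read from $\Gamma$ itself.

Take one kind with $\ell$ attributes, such as (division, department, name). Write $u\sim_i v$ if the first $i$ attributes agree, and call the classes of $\sim_i$ the *units of level $i$*. Any organization given by $\ell$ nested partitions, the finest into single users, can be represented in this way.

A relation is *hierarchical* if it is a Boolean combination of $\sim_1,\dots,\sim_\ell$. This includes the nested class-independent constraints of Crampton et al. [2015]. Relations derived from hierarchical ones are hierarchical, because the hierarchy on $\mathbb U$ branches infinitely at every level.

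**Definition 4.1.** Let $\pi,\sigma$ be plans and $D$ a unit. To *dissolve* $D$ in $\pi$ along $\sigma$, move the steps that $\pi$ assigns to $D$ into unused sibling units of $D$. Two such steps receive the same user if they share a user in both $\pi$ and $\sigma$. Otherwise they go to different units. A hierarchical relation $R$ is *dissolvable* if the result is in $R$ for all $\pi,\sigma\in R$ and all $D$.

This is a finite test, since only the pattern of the relations $\sim_i$ matters. The relations $=$ and $\not\sim_i$ are dissolvable, while $\sim_i$ is not for $i<\ell$.

**Theorem 4.2.** *For fixed $\ell$, a finite hierarchical language containing $\ne$ is tame if and only if each of its relations is dissolvable. Assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, these are exactly the cases with a polynomial kernel.*

*Proof.* Replacing each attribute by a label specific to the prefix ending there preserves every $\sim_i$. After this recoding, each unit has its own label and distinct users have distinct label sets. Since there is only one kind, two steps are therefore in the same team exactly when they share a user in every plan of the relation.

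Suppose $\Gamma$ is tame, and let $\pi,\sigma\in R\in\Gamma$. Identify the steps that share a user in both plans. The resulting derived relation has singleton teams. Recode $\pi$ and split the label of $D$, using (T1). This dissolves $D$ along $\sigma$.

Conversely, suppose every relation of $\Gamma$ is dissolvable. Then so is every derived relation $R$, since we may dissolve on the hidden steps too. Dissolving never merges users, so repeated dissolving gives a plan of $R$ in which only teammates share a user. Dissolving a unit along this plan sends each of its teams to a separate new sibling unit. We call this *dispersing* the unit.

Now let $\pi\in R$ and let $\mathcal D$ be a family of disjoint units. Replace some labels by new ones private to their teams, as follows. Teams outside these units are unchanged, and in a team inside a unit of $\mathcal D$ of level $i$, the first attribute replaced is the $i$th. The result has the same pattern as dispersing the units of $\mathcal D$, so it lies in $R$.

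Splitting a label $a$ has this form, where $\mathcal D$ consists of the units whose prefix ends in $a$. This gives (T1). Conditions (T2) and (T3) are immediate, because teammates share a user.

For (T4), call a unit with prefix $(a_1,\dots,a_i)$ *high* if $\lambda(a_i)>i\ell$. Let $\mathcal D$ consist of the maximal high units. A team in such a unit of level $i$ has $\lambda(a_j)\le(i-1)\ell$ for $j<i$. At most $\ell-1$ of its labels have rank in $\{(i-1)\ell+1,\dots,i\ell\}$, so we can choose $c_T+1$ to be an unused rank in this range. For all other teams put $c_T=\ell^2$. This cut is clean and has the form above. Hence (T4) holds with $h=\ell^2+1$. ∎

## 5. User-Independent and Seniority Constraints

User-independent relations are the case $\ell=1$, and may be viewed as sets of partitions of the steps. Such a relation $R$ is dissolvable if and only if:

> for all $P,Q\in R$, replacing one block of $P$ by its nonempty intersections with the blocks of $Q$ gives a partition in $R$.

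For example, "at least $t$ users take part" is dissolvable, while "$x=y$ implies $z=w$" is not. For regular relations, the condition says that the allowed blocks are closed under nonempty intersection, which is the criterion of Gutin et al. [2016].

**Theorem 5.1.** *Let $\Gamma$ be any finite set of user-independent relations. If all of them are dissolvable, WSP($\Gamma$) has a polynomial kernel with at most $k$ users. Otherwise it has no polynomial compression unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof of the upper bound.* We use the matching method of Crampton et al. [2013a] and Gutin et al. [2016]. Dissolving each block in turn shows that a dissolvable relation is closed under taking the coarsest common refinement.

Start from the partition of $S$ into singletons. While some constraint is violated, consider its satisfying partitions that are coarser than the current one on its steps. If there are none, reject. Otherwise there is a finest one, and we merge blocks accordingly. Every merge is forced, so at the end we may contract each block to one step and intersect the lists. The partition into singletons now satisfies $C$. Hence any block of a satisfying partition may be broken into singletons.

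Take a maximum matching between steps and their authorized users. Let $S_0$ and $U_0$ be the steps and users reachable by alternating paths from unmatched steps. All users in $U_0$ are matched, the lists of $S_0$ lie in $U_0$, and the other steps are matched outside $U_0$.

Given a valid plan, reassign every step whose user is outside $U_0$ to its matched user. This only breaks some blocks into singletons, so the plan stays valid. It now uses only matched users, of whom there are at most $k$. ∎

For seniority, let users be rational numbers and let relations be Boolean combinations of comparisons $x<y$. The following result, together with Theorem 5.1, classifies all finite languages of this type that contain $\ne$.

**Theorem 5.2.** *If such a language contains $\ne$ and a relation that is not user-independent, its WSP has no polynomial compression unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

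Both lower bounds are proved in the appendix.

## 6. Concluding Remarks

For finite attribute-equality languages with separation of duty, we have determined when WSP has a polynomial kernel, assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. There are three ways for a kernel to fail:

- a constraint can turn an arbitrary authorization list on and off;
- a hard problem can be confined to any one of many departments;
- a coincidence of attributes can force further coincidences without bound.

When none occurs, local propagation and greedy marking give a kernel.

### 6.1 Related Work

The switch and hard departments abstract the two lower-bound constructions of Crampton et al. [2013a, Section 6]. The closest result is the dichotomy of Gutin et al. [2016]. Theorem 5.1 contains its finite case. Their result also covers well-behaved infinite regular languages, which we do not treat.

Fixed-parameter algorithms are known for user-independent constraints [Cohen et al. 2014], class-independent constraints [Crampton et al. 2015] and seniority orders whose Hasse diagrams have bounded treewidth [Crampton et al. 2013b]. Jonsson et al. [2025] study fixed-parameter tractability for another model with few variables and a large domain. Over a fixed finite domain a polynomial kernel is automatic, and the question is its degree [Lagerkvist and Wahlström 2017; Haviv 2026].

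Several ingredients come from elsewhere. Our user sets are instances of nominal sets [Bojańczyk et al. 2014]. For $\ell=1$, dissolving corresponds to the *bar functions* that Bodirsky et al. [2010] introduced in classifying equality languages. The propagation stage is standard local consistency. A single marking round follows the idea of kernels for packing problems [Fellows et al. 2008].

### 6.2 Future Work

We do not know whether tameness is decidable for general attribute-equality languages, since we have no computable bound on $h$ in (T4). We have also not optimized the degree of the kernel. It would be interesting to remove the assumption that $\ne$ is available, to combine ordered and unordered attributes, and to classify polynomial Turing kernels.

## Appendix A. Proofs of Theorems

### A.1 Proof of Theorem 3.6

Suppose $\Gamma$ has neither a switch nor hard departments. It suffices to prove (T1)–(T3). Throughout, $a_1,\dots,a_t$ are new labels.

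**Lemma A.1.** *Let $R$ be derived and $\pi\in R$. Suppose that no splitting of $a$ into two or more parts lies in $R$. If $a$ occurs in $\pi(x)$ and $\pi(z)$, then $z$ is tied to $(x,\pi(x),a)$.*

*Proof.* Assume $x\ne z$. Choose a minimal set $X\supseteq\{x,z\}$ such that no splitting of $a$ in $\pi|_X$ that separates $x$ from $z$ lies in $R|_X$. Put $u_j=\pi(x)[a\mapsto a_j]$ and $w_j=\pi(z)[a\mapsto a_j]$. Each gadget below imposes $R|_X$ and gives $x$ the list $\{u_1,\dots,u_t\}$.

Suppose $X=\{x,z\}$, and some $\sigma\in R$ has $\sigma(x)=\pi(x)$ and $a\notin\mathrm{lab}(\sigma(z))$. Then $(u_i,w_j)$ is allowed exactly when $i=j$, while $(u_i,\sigma(z))$ is always allowed. Give $z$ the list $\{w_j:j\in J\}\cup\{\sigma(z)\}$ and let $g$ exclude $\sigma(z)$ from $z$. This is a switch. So the lemma holds when $|X|=2$.

We show that $|X|>2$ also gives a switch. Pick $y\in X\setminus\{x,z\}$. Call $\sigma\in R|_X$ *separating* if its restriction to $X\setminus\{y\}$ is a splitting of $a$ in $\pi|_{X\setminus\{y\}}$ that separates $x$ from $z$. Such plans exist by minimality. Let $b_x$ and $b_z$ be the labels that replace $a$ at $x$ and $z$.

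In each case below we fix a separating $\sigma$, renamed so that its replacement labels do not occur in $\pi$. Let $B$ consist of these labels, $a_1,\dots,a_t$ and one more new label $b'$. Give each $v\in X\setminus\{x,y,z\}$ the list $\{\pi(v)[a\mapsto b]:b\in B\}$.

*Case 1: for some separating $\sigma$, the user $\sigma(y)$ lacks $b_x$ or $b_z$.* By symmetry, assume it lacks $b_x$. Put
$$A(z)=\{w_j:j\in J\}\cup\{\sigma(z)\},\qquad A(y)=\{\pi(y)[a\mapsto a_j]:j\in[t]\}\cup\{\sigma(y)\}.$$
The user $\sigma(y)$ differs from the others in $A(y)$, by the choice of $X$ and of the $a_j$. Let $g$ exclude it from $y$.

If $g=\mathbf1$, every solution is a splitting of $\pi|_X$, so it does not separate $x$ from $z$. Thus $x=u_j$ implies $j\in J$. Conversely, $\pi[a\mapsto a_j]$ gives a solution when $j\in J$, and $\sigma[b_x\mapsto a_j]$ gives one when $g=\mathbf0$.

*Case 2: for every separating $\sigma$, the user $\sigma(y)$ has both $b_x$ and $b_z$.* Put
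$$A(z)=\{\sigma(z),\ \sigma(z)[b_z\mapsto b']\},$$
$$A(y)=\{\sigma(y)[b_x\mapsto a_j]:j\in[t]\}\cup\{\sigma(y)[b_x\mapsto a_j][b_z\mapsto b']:j\in J\}.$$
Let $g$ exclude $\sigma(z)$ from $z$. Every solution is separating. If $g=\mathbf1$ and $x=u_j$, the user at $y$ therefore has both $a_j$ and $b'$, so $j\in J$. Renamings of $\sigma$ supply all the required solutions. ∎

*Condition (T1).* Let $\pi\in R$, and choose a splitting of $a$ in $R$ with as many parts as possible. Apply Lemma A.1 to each replacement label and rename. We find that the steps tied to $(x,\pi(x),a)$ are exactly those in the part of $x$. In particular, being tied is symmetric.

Suppose $y$ is tied to $(x,\pi(x),a)$ and $\pi(y)$ has a label that $\pi(x)$ lacks. Renaming that label gives a set $D$ of three users, all with label $a$, each of which can accompany $\pi(x)$. Two copies of $R|_{\{x,y\}}$, on $(x,y)$ and $(x,y')$, together with $y\ne y'$, show that $\ne$ on $D$ is a local relation. Then 3-coloring gadgets give hard departments, a contradiction.

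By symmetry, tied steps therefore have equal label sets. This holds in every plan of $R$, so the steps tied to $(x,\pi(x),a)$ form precisely the team of $x$. The parts of our splitting are thus the teams in which $a$ occurs. This proves (T1).

*Condition (T2).* Take $\pi,\sigma,x,T$ as in (T2), with $a$ occurring in $\pi$ only within $T$. By (T1), we may assume the same of $\sigma$ without changing $\sigma|_T$. Suppose the combined plan is not in $R$. Impose $R$ with the lists
$$A(y)=\{\sigma(y)[a\mapsto a_j]:j\in[t]\}\cup\{\pi(y)[a\mapsto a_j]:j\in J\}\qquad(y\in T).$$
For $y\notin T$, use the list $\{\pi(y),\sigma(y)\}$, and let $g$ exclude $\sigma(y)$ if it differs from $\pi(y)$.

If $x$ has label $a_j$, so does every step of $T$. With $g=\mathbf1$ and $j\notin J$, the only candidate is then a renaming of the combined plan, which is forbidden. In the other cases $\pi[a\mapsto a_j]$ or $\sigma[a\mapsto a_j]$ is a solution. This is a switch, a contradiction.

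*Condition (T3).* Suppose $\Delta_u$ is not tractable, as witnessed by a pair $B$. The restrictions of its polymorphisms to $B$ form an idempotent Boolean clone with no semilattice, majority or minority operation. Such a clone contains only projections [Post 1941]. So the NAND relation on $B$ is preserved by all polymorphisms.

On a finite domain, any relation preserved by all polymorphisms is definable using conjunction, existential quantification and equality [Geiger 1968]. No two coordinates of the NAND relation always agree, so equalities can be eliminated by substitution. Hence $\Gamma$ has hard departments with $D=\mathbb U_u$, a contradiction. ∎

### A.2 Proof of Theorem 3.7

Fix an NP-complete set $K$ of binary strings. We use the following form of the complementary witness lemma.

**Theorem A.2 (Fortnow and Santhanam [2011]; Dell and van Melkebeek [2014]).** *Let $t(N)$ be a polynomial. Suppose a polynomial-time algorithm maps any $t(N)$ strings of length $N$ to a string of length $O(t(N))$, which lies in a fixed set exactly when some input string lies in $K$. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

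A *composition* maps $t$ strings of length $N$, in polynomial time, to an instance that is satisfiable exactly when one of them is in $K$. It suffices to find a constant $\alpha$ and, for each $\varepsilon>0$, a composition with $O(N^\alpha t^\varepsilon)$ steps. Indeed, given a compression of length $O(k^e)$, take $\varepsilon=1/(2e)$ and $t=N^{2\alpha e}$ in Theorem A.2.

Let $F_N$ be a polynomial-size NAND circuit that verifies witnesses for strings of length $N$. We encode it by gadgets, with its output fixed to true.

**Hard departments.** Encode $F_N$ by local relations for $(u,a,D)$. Fixing its input to the $j$th string changes only the lists, giving nonempty lists $A_j(y)\subseteq D$. Add one step $x$ with list $\{u[a\mapsto a_j]:j\in[t]\}$, and give each other step $y$ the list $\bigcup_j A_j(y)[a\mapsto a_j]$. Replace each local relation by the derived relation that defines it, always using the same step $x$.

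When $x$ has label $a_j$, every constrained step must use the $j$th copy of its list. So the instance is satisfiable exactly when some string is in $K$. It has $N^{O(1)}$ steps.

For the other obstructions we use an intermediate notion. Say that $\Gamma$ *has tables* if, for every $\varepsilon>0$, each $L\subseteq\{0,1\}^p$ is expressed on $p$ bits by a gadget with $O(2^{\varepsilon p})$ steps, constructible in time $2^{O(p)}$.

Tables give the required compositions. Repeat strings so that $t$ is a power of two, and let $\log_2t$ bits name an index $j$. For each $i\in[N]$, use a table to force the $i$th input of $F_N$ to equal the $i$th symbol of string $j$.

**Switches.** Index the users of a switch by $j\in\{0,1\}^p$, and authorize $x$ for those with $j\in L$. For each position $i$ and value $v$, use a switch to say "if bit $i$ equals $v$, then $j_i=v$". This expresses $L$ with $O(p)$ steps.

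The following lemma completes the proof of Theorem 3.7.

**Lemma A.3.** *A language with unbounded escalation has tables.*

*Proof.* Fix $m\ge1$. We express any $L\subseteq\{0,1\}^{mb}$ with $O(4^bb^m)$ steps. This suffices, by taking $m>2/\varepsilon$ and padding. The idea is to lay out one plan along every branch of a tree, with labels of rank $j$ at depth $j$. We then force the teams onto the branch named by the input bits.

*Links.* Put $h=(m+1)(d+1)$, and choose $R,\pi,\lambda$ for which (T4) fails with this $h$. From now on, cuts take values in $\{0,\dots,h-1\}$. A cut is *good* if $\pi^c\in R$. Constant cuts are good by (T1), and no good cut is clean.

For $0\le j<h$, call $(T,j)$ a *link* if team $T$ has a label of rank $j+1$, and either $j=0$ or $T$ has a label of rank $j$. A cut *breaks* this link if $c_T=j$.

Every good cut breaks a link. Otherwise, we could decrease $c_T$ by one wherever $T$ has a label of rank $c_T+1$. This would make the cut clean without changing $\pi^c$.

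Choose a minimal set $E$ of links such that every good cut breaks a link of $E$. By minimality, for each $e\in E$ there is a good cut $c^e$ that breaks $e$ and no other link of $E$. The constant cut $h-1$ shows that $E$ contains a link $e^*=(T^*,h-1)$.

*Words.* Call the positions $d+1,\,2(d+1),\dots,m(d+1)$ *open*. A *digit* is an element of $\{0,1\}^b$. An *address* is a word of length $h-1$ with digits at the open positions and $*$ elsewhere. We view $L$ as a set of addresses, and the input bits as an address $\nu$.

Call $e=(T,j)\in E$ *open* if position $j+1$ is open. For such a link, let $l_e$ be the least $l>j$ with $(T,l)\notin E$. Then $T$ has labels of ranks $j+1,\dots,l_e$, so
$$l_e\le j+d\le h-2.\tag{2}$$
For an address $\mu$ and a digit $i$, define a word $\omega(\mu,e,i)$ of length $h-1$. It consists of the first $j$ letters of $\mu$, then $i$, then $*$ up to position $l_e$, and a new symbol $\diamond$ in all remaining positions.

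*Copies.* For a word $\beta$, obtain $\pi_T^\beta$ from $\pi|_T$ as follows. A label $a$ of rank at most $|\beta|$ becomes the pair $(a,\beta')$, where $\beta'$ is the prefix of $\beta$ of length $\lambda(a)$. Any other label $a$ becomes $(a,T)$. We treat these pairs as distinct new labels.

A *copy* of $T$ with word set $W$ has one step for each $y\in T$, with list $\{\pi_T^\beta(y):\beta\in W\}$. Suppose $R$ is imposed on one copy of each team and is satisfied. The kinds, and hence the teams, are those of $\pi$. The steps of a copy thus share a label set, and this set determines $\pi_T^\beta$. So each copy is assigned $\pi_T^{\beta_T}$ for one of its words $\beta_T$. Moreover:

> (P) For any word $\omega$ of length $h-1$, the lengths of the longest common prefixes of $\omega$ and the words $\beta_T$ form a good cut.

To see this, use (T1) to split every label whose second component is not a prefix of $\omega$.

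*The gadget.* We build a tree of nodes, each carrying a link of $E$ and some copies.

- The *root* carries $e^*$ and one copy of each team $T$. The words of this copy are the prefixes of length $c^{e^*}_T$ of addresses. For $T^*$ we allow only the addresses in $L$. We impose $R$ on these copies.
- Every other node is a *guard*. It carries an open link $e=(T,j)$, an index $q\in[b]$ and a value $v\in\{0,1\}$. For each digit $i$ with $i_q=v$, it has a *row* containing one copy of each team $T'\ne T$. The words of this copy are the empty word and the prefixes of length $c^e_{T'}$ of $\omega(\mu,e,i)$, over all addresses $\mu$.
- Consider a node carrying $e=(T,j)$, and a team $T'$ of which it has copies. For every open link $e'=(T',j')$ with $j'<\min(j,c^e_{T'})$, and every $(q,v)$, the node has a child guard carrying $(e',q,v)$. We impose $R$ on each copy of $T'$ in the node together with each row of that child.

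The root is *active*. A guard carrying $((T,j),q,v)$ is active if its parent is active and bit $q$ of the digit $\nu_{j+1}$ differs from $v$. We compute activity with bits. In an active guard, we exclude the value given by the empty word from every copy of a team $T'$ with $(T',0)\in E$.

The open positions strictly decrease down the tree, so its depth is at most $m$. Each node has $O(b)$ children. Each guard needs $O(4^b)$ steps, including the hidden steps of $R$. This gives the stated size, and the construction takes time $2^{O(mb)}$.

*If $\nu\in L$, there is a valid plan.* Give the root copies the appropriate prefixes of $\nu$. Their constraint is satisfied by a renaming of $\pi^{c^{e^*}}$.

In row $i$ of an active guard carrying $e$, give the copy of $T'$ the prefix of $\omega(\nu,e,i)$ of length $c^e_{T'}$. This respects the exclusions: if $(T',0)\in E$, then $c^e_{T'}\ge1$ and $T'$ has a label of rank $1$. In inactive guards, use the empty word.

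Consider a constraint between a copy of $T'$ and row $i$ of a child carrying $e'=(T',j')$. If the child is inactive, no two of these copies share a label. We then have a renaming of the plan given by the constant cut $0$.

If the child is active, so is its parent. The parent's copy follows $\nu$ through position $j'+1$, whereas $i\ne\nu_{j'+1}$. Its labels of rank above $j'$ are therefore absent from the row, and we have a renaming of $\pi^{c^{e'}}$. In both cases the constraint holds.

*If there is a valid plan, then $\nu\in L$.* Fix for each copy a word that gives its value. A word *deviates at* a position if it has a letter there and this is its first letter that differs from $\nu$. We prove the following by induction on $j'$.

> **Claim.** Let an active node carry $e=(T,j)$, and let $e'=(T',j')\in E$ be open, with $j'<j$. No copy of $T'$ in this node has a word that deviates at $j'+1$.

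Suppose a word $\beta$ does, with digit $i$ at that position. Then $|\beta|=c^e_{T'}>j'$, so the node has children carrying $e'$. Choose $q$ where $i$ differs from $\nu_{j'+1}$. The child carrying $(e',q,i_q)$ is active and has a row $i$. Apply (P) to the constraint joining our copy to this row, with $\omega=\omega(\nu,e',i)$. We show that the resulting good cut breaks no link of $E$, which is a contradiction.

Any letters of $\beta$ in positions $j'+2,\dots,j'+d+1$ equal $*$. By (2), the cut therefore has value $\min(l_{e'},c^e_{T'})$ at $T'$. The pair $(T',l_{e'})$ is not in $E$. The pair $(T',c^e_{T'})$ is in $E$ only if it equals $e$. This can happen only in the root, where $c^e_{T'}=h-1>l_{e'}$. So no link of $E$ is broken at $T'$.

For the copy of a team $T''$ in the row, there are three possibilities.

1. Its word is empty. Then $(T'',0)\notin E$, because the guard is active.
2. Its word is a prefix of $\omega$ of length $c^{e'}_{T''}$. This breaks no link of $E$, by the choice of $c^{e'}$.
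3. Its word deviates at an open position $j''+1\le j'$. The cut has value $j''$, and $(T'',j'')\notin E$ by induction.

This proves the claim.

Finally, apply (P) to the root with $\omega=\nu$. Some link of $E$ is broken. By the claim, it is not broken by a deviating word. So it is broken by a word that is a prefix of $\nu$, and it must be $e^*$. The word of $T^*$ is therefore $\nu$, and $\nu\in L$. ∎

### A.3 The Lower Bound in Theorem 5.1

Suppose some relation of $\Gamma$ is not dissolvable. By Theorems 3.4 and 4.2, the lower bound holds for $\Gamma\cup\{\ne\}$.

Suppose first that some relation contains a partition but not the result of merging two of its blocks. Put $x$ in all positions of one block and $y$ in all positions of the other. Fill each remaining block with a step authorized for a single new user. This expresses $x\ne y$ with $O(1)$ steps, so the lower bound transfers to $\Gamma$.

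Otherwise, every derived relation is closed under merging blocks. Choose a non-dissolvable derived relation $R$ with as few steps as possible. It has at least three steps. No two of them always share a user, since otherwise one could be omitted. Each proper restriction of $R$ is dissolvable, and so, by taking common refinements, contains the partition into singletons. The relation $R$ itself does not, since it would then contain every partition.

It follows that every step belongs to a *good pair*, meaning a pair that is the only non-singleton block of some partition in $R$. There are at least two good pairs.

We may assume that two good pairs intersect. Indeed, let $\{x,y\}$ and $\{x',z\}$ be disjoint good pairs. Either $\{x,x'\}$ is also good, or we identify $x$ with $x'$. After this identification the partition into singletons is still forbidden, while $\{x,y\}$ and $\{x,z\}$ are good by closure under merging.

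Fix all other steps to distinct new users. We obtain a user-independent constraint that holds when $x=y\ne z$ or $x=z\ne y$, and fails when all three users differ. For any such constraint, Gutin et al. [2016, Lemma 2] give a polynomial parameter transformation from Multi-Colored Hitting Set, parameterized by the number of sets. That problem has no polynomial compression unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ [Dom et al. 2009]. ∎

### A.4 Proof of Theorem 5.2

Some relation distinguishes two plans that induce the same partition of the steps. Passing between them by adjacent transpositions, we may assume they differ only by swapping two consecutive users. Identify the steps in each block and fix the other users by singleton lists. Together with $\ne$, this expresses $x<y$ on some open interval.

Let $t=2^m$. Inside that interval, choose intervals $[l_w,r_w]$ for the binary words $w$ of length at most $m$, such that
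$$l_w<l_{w0}<r_{w0}<l_{w1}<r_{w1}<r_w.$$
For each $j\le m$, authorize steps $x_j,x'_j$ for the points $l_w$ with $|w|=j$, and steps $y_j,y'_j$ for the corresponding points $r_w$. For $j\ge1$, impose
$$x_{j-1}<x_j<y_j<y_{j-1},\qquad x_{j-1}<x'_j<y'_j<y_{j-1},\qquad x_j\ne x'_j,\qquad y_j\ne y'_j.$$
Suppose $(x_{j-1},y_{j-1})=(l_w,r_w)$. The four new steps must then use all four endpoints for $w0$ and $w1$, and $l_{w1}$ must be paired with $r_{w1}$. By induction, the possible values of $(x_m,y_m)$ are exactly the $t$ pairs $(l_w,r_w)$ with $|w|=m$.

Put three new users inside each of these $t$ intervals. Encode $F_N$ by list 3-coloring, and require all its steps to lie between $x_m$ and $y_m$. Within the $j$th interval, use the lists that fix the input to the $j$th string. This is a composition with $N^{O(1)}+O(\log t)$ steps. ∎
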